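\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\Id}{\mathbf 1}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Cov}{\operatorname{Cov}}
\newtheorem{theo}{Theorem}[section]
\newtheorem*{theointro}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{cond}{Assumption}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title[Roughness of invariant densities and kernel estimation]{Roughness of invariant densities and limits of kernel estimation; typical piecewise translates of a strongly expanding matrix}
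\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study maps of the torus $\T^d$, $d\ge2$, given by $x\mapsto B(x+t_i)$ on the cells of a fine partition into convex polytopes. Let $\lambda$ be the least modulus of an eigenvalue of $B$ and $b=1-\log\lambda/\log|\det B|$. If $B$ expands strongly enough, then for almost all translations $(t_i)$ each ergodic invariant density has oscillation exponent exactly $1/b$ at almost every point where it is positive, and we compute its multifractal spectrum. If the invariant measure is also mixing, the critical exponent for the almost everywhere convergence of kernel estimators (kernel of bounded variation, deterministic global bandwidth) is $1/(2+db)$.
\end{abstract}
\maketitle

Kernel estimators of invariant densities are usually studied under a smoothness assumption on the density. For a dynamical system, however, the smoothness is dictated by the map. We compute it for a family of maps in higher dimension, and deduce how fast a kernel estimator can converge.

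Maume-Deschamps \cite{MD} bounds the deviations of the kernel estimator outside the set where the density $f$ oscillates by more than $u$ at scale $h$, and calls $f$ \emph{regular} when this set is small. For piecewise expanding maps in higher dimension, regularity is left there as a likely property. For regular densities and maps of a ``good class'', the same paper states that the error is $O_\P(n^{-a})$ at almost every point, for all $a<\frac12$. The variance being of order $1/(nh^d)$, this requires a slowly decreasing bandwidth and a very small bias. The $\beta$-maps of the interval do have such a bias: Parry's formula \cite{Pa} involves only $O(\log(1/u))$ terms larger than $u$, so $f$ is flat to infinite order almost everywhere. In higher dimension the images of the discontinuity set grow exponentially, and we shall see that this sets a different limit.

Rates for density estimators along orbits may be found in \cite{Pr,RW,DM,HSFS,YD}. They are upper bounds, given in terms of a smoothness class containing $f$. In higher dimension $f$ is known to belong to spaces of bounded variation \cite{GB}, to quasi-H\"older spaces \cite{Sa} and to Besov spaces \cite{Sm}. For our maps, \cite{Sa} bounds the measure of the above set by $Ch/u$. The closest work on pointwise regularity is that of Contreras and Dolgopyat \cite{CD}: for piecewise expanding unimodal maps, the density has Taylor expansions outside a set of Hausdorff dimension zero. On surfaces, Butterley, Canestrari and Castorrini \cite{BCC} use jumps along the images of a discontinuity to produce essential spectrum. We know of no earlier determination of the almost everywhere regularity of $f$, or of the best kernel rate, for typical maps in dimension $d\ge2$.

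Here is an informal statement. The map is $x\mapsto B(x+t_i)$ mod $\Z^d$ on the $i$th cell of a fine partition into convex polytopes, $d\geq2$, and $b$ is as in the abstract.

\begin{theointro}
Assume that $B$ expands strongly enough (for a cubic grid, $\|B^{-1}\|\le2^{-d-1}$). For almost all $(t_i)$ and every mixing invariant probability $\mu=f\,m$, where $m$ is Lebesgue measure:
\begin{itemize}
\item the oscillation exponent of $f$ is $1/b$ at $\mu$-almost every point, and for $0\le s\le 1/b$ it equals $s$ on a set of dimension $d-1+bs$;
\item a kernel estimator has error $O_\P(n^{-a})$ almost everywhere, for all $a<1/(2+db)$;
\item if $a>1/(2+db)$, this fails $\mu$-almost everywhere, for every bounded compactly supported kernel of bounded variation and every deterministic sequence of bandwidths tending to zero.
\end{itemize}
\end{theointro}

We always have $1/(2+db)\le1/(d+1)$. The densities are regular, and for cubic grids an open set of our maps lies in the good class. For typical maps in that set, no choice of bandwidths tending to zero gives the rate stated in \cite{MD}.

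The $k$th image of the boundary of the partition has area about $|\det B|^{bk}$ and carries jumps of size about $|\det B|^{-k}$. The difficulty is to show that these jumps do not cancel, and that they cannot be avoided by restricting $f$ to a set of positive measure. We use translations as parameters, as Falconer does in \cite{Fa}, in a second moment argument of the type of \cite{PS}; see \cite{Sc} for typical orbits in families of interval maps. It is essential here that our estimate loses only a constant factor. The spectrum has the same form as for L\'evy processes and fields \cite{Ja,DJ}, with $b$ in place of the Blumenthal--Getoor index, and we borrow from these papers the idea of reading it from the approximation of points by jumps.

Section~1 contains the hypotheses and the statements, Section~2 the proofs, and Section~3 examples.

\tableofcontents

\section{Hypotheses and statement of the results}
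Norms on $\R^d$ are Euclidean, $\BB(x,h)$ is an open ball and $A^r$ is the closed $r$-neighbourhood of $A$. Functions on $\T^d=\R^d/\Z^d$ are viewed as periodic functions. The letter $C$ denotes positive constants which may change from line to line, and $\asymp$ denotes equality up to such constants.

\subsection{Dynamical systems}
\begin{cond}\label{maps}
We have $d\ge2$, and $B$ is a real invertible $d\times d$ matrix with $\rho=\|B^{-1}\|<1$. The \emph{cells} $Z_1,\dots,Z_I$ are compact convex polytopes with nonempty disjoint interiors and union $[0,1]^d$. They satisfy $\diam(BZ_i)<\frac12$.
\end{cond}
For $t=(t_1,\dots,t_I)\in(\R^d)^I$ we define $T=T_t$ by
$$T(x)=B(x+t_i)\bmod\Z^d,\qquad x\in\operatorname{int}Z_i .$$
Let $J=|\det B|$. Let $\lambda$ be the least modulus of an eigenvalue of $B$, and $\nu+1$ the largest size of a Jordan block whose eigenvalue has modulus $\lambda$. Put
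$$b=1-\frac{\log\lambda}{\log J}\in\Big[1-\frac1d,1\Big),\qquad a_*=\frac1{2+db},\qquad \Lambda(u)=u^{-b}\Big(\log\frac1u\Big)^{\nu}.$$

The lower bounds need more expansion. Let $\kappa$ be the largest number of sets $Z_i+p$, $p\in\Z^d$, having a common point. Let $\omega\in(0,1]$ be the least sine of the angle between two nonparallel facets of one cell.
\begin{cond}\label{strong}
$\rho\le\min\big(1/(2\kappa),\,\omega/8\big)$.
\end{cond}
For a cubic grid this reads $\rho\le2^{-d-1}$, whatever the mesh.

We write ``acip'' for absolutely continuous invariant probability. The following facts are known.
\begin{prop}[\cite{Sa}]\label{known}
Under Assumption~\ref{maps}, each $T_t$ has an ergodic acip, and all invariant densities are bounded. If $\mu$ is a mixing acip and $0<\alpha\le1$, there is $\theta<1$ such that
$$|\Cov_\mu(\psi,\varphi\circ T^k)|\le C\theta^k\|\psi\|_{C^\alpha}\|\varphi\|_{L^1(m)}.$$
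\end{prop}
Let us check that \cite{Sa} applies; the observation is due to Buzzi \cite{Bu}. The map $T^q$ is affine on convex polytopes whose facets have $O(q)$ directions. Hence the number $Y_q$ of facets of these polytopes through any one point is polynomially bounded in $q$. Saussol's condition $\rho^{q\alpha}+C_dY_q\rho^q/(1-\rho^q)<1$ thus holds for large $q$. By \cite[Sections 2 and 5]{Sa}, the transfer operator of $T^q$ is quasi-compact on an algebra of bounded quasi-H\"older functions, which contains the $\alpha$-H\"older functions and the invariant densities. Its peripheral eigenvalues are roots of unity. This gives the proposition.

\subsection{Regularity and kernels}
\begin{defi}
Let $\mu=f\,m$ be an acip. We denote by $\osc(x,h)$ the essential oscillation of $f$ on $\BB(x,h)$, and we set
$$\Omega(u,h)=\{x\in\T^d:\osc(x,h)>u\},\qquad H(x)=\liminf_{h\to0}\frac{\log\osc(x,h)}{\log h}\in[0,\infty].$$
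\end{defi}
We shall see that $\osc(x,0^+)=0$ almost everywhere. We may then use the version $f(x)=\lim_{h\to0}\operatorname{ess\,inf}_{\BB(x,h)}f$, whose ordinary and essential oscillations on open balls agree.

\begin{cond}\label{kernel}
The kernel $K:\R^d\to\R$ is bounded, has compact support and bounded variation, and $\int K=1$. The bandwidths $h_n>0$ are deterministic, do not depend on $x$, and tend to $0$.
\end{cond}
Signed kernels of any order are allowed, and so is the indicator of a unit cube. Let $X_0$ have law $\mu$, let $X_i=T^iX_0$ and $K_h=h^{-d}K(\cdot/h)$. The estimator is
$$\widehat f_n(x)=\frac1n\sum_{i=0}^{n-1}K_{h_n}(x-X_i),$$
where $x-X_i$ stands for its shortest representative modulo $\Z^d$.

\subsection{Main results}
The upper bounds hold for all parameters.
\begin{theo}\label{upper}
Under Assumption~\ref{maps}, let $t$ be arbitrary and let $\mu=f\,m$ be an acip of $T_t$.
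\begin{enumerate}[\rm(a)]
\item $m(\Omega(u,h))\le Ch\Lambda(u)$ for $0<u\le\frac12$ and $0<h\le1$.
\item $\dim_H\{H\le s\}\le d-1+bs$ for $s\ge0$. In particular $H\ge1/b$ almost everywhere.
\item Let $\mu$ be mixing, let $K$ satisfy Assumption~\ref{kernel}, and let $h_n=n^{-ba_*}$. Then $\E|\widehat f_n(x)-f(x)|^2=O(n^{-2a})$ for almost every $x$ and all $a<a_*$.
\end{enumerate}
\end{theo}
The next two theorems show that, typically, none of these exponents can be improved.
\begin{theo}\label{lower}
Under Assumptions~\ref{maps} and~\ref{strong}, there is a set $\mathcal T\subset(\R^d)^I$ of full Lebesgue measure such that, for $t\in\mathcal T$ and every ergodic acip $\mu=f\,m$ of $T_t$:
\begin{enumerate}[\rm(a)]
\item $m(\Omega(u,h))\ge C^{-1}\min\big(h\Lambda(u),(\log\frac1u)^{-2}\big)$ for all small $u>0$ and all $h>0$;
\item $H=1/b$ at $\mu$-almost every point;
\item $\dim_H\{H=s\}=d-1+bs$ for all $s\in[0,1/b]$.
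\end{enumerate}
\end{theo}
\begin{theo}\label{stat}
Under Assumptions~\ref{maps} and~\ref{strong}, let $t\in\mathcal T$ and let $\mu=f\,m$ be a mixing acip of $T_t$. Take any $K$ and $(h_n)$ satisfying Assumption~\ref{kernel}, and any $a>a_*$. Then for $\mu$-almost every $x$, the sequence $n^a(\widehat f_n(x)-f(x))$ is not bounded in probability.
\end{theo}

\section{Proofs}
Put $a_k=J^k\|B^{-k}\|$. The Jordan form gives $a_k\asymp(k+1)^\nu J^{bk}$. All singular values of $B$ are at least $1/\rho$, so $\|B\|\le\rho J$. Using also $2b\ge1$, we get
\begin{equation}\label{ak}
\rho^{-1}a_k\le a_{k+1}\le\rho Ja_k,\qquad J^{-j}a_j^2\le CJ^{-k}a_k^2\quad(j\le k).
\end{equation}

\subsection{Main ingredient: an expansion of the increments}
A \emph{word} of length $|w|=k\ge0$ is a sequence $w=((i_0,p_0),\dots,(i_{k-1},p_{k-1}))$ with $1\le i_j\le I$ and $p_j\in\Z^d$. Given $x\in\R^d$, put
$$y_k=x,\qquad y_j=B^{-1}(y_{j+1}+p_j)-t_{i_j},\qquad y_w(x)=y_0 .$$
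Then $y_w(x+v)=y_w(x)+B^{-k}v$. The word is \emph{admissible} at $x$ if $y_j\in Z_{i_j}$ for $0\le j<k$. The transfer operator $L$ of $T$ satisfies, almost everywhere,
$$L^kg(x)=J^{-k}\sum_{|w|=k,\ w\text{ admissible at }x}g(y_w(x)).$$
Let $w^-$ be $w$ without its first letter. We say that $w$ \emph{separates} $x$ and $x'$ if $w^-$ is admissible at both points and $w$ at exactly one. We then put $\epsilon_w=f(y_w(x'))$ if $w$ is admissible at $x'$, and $\epsilon_w=-f(y_w(x))$ otherwise.

\begin{defi}
A \emph{mark} of length $k\ge1$ is a pair $(w,F)$, where $|w|=k$ and $F$ is a facet of $Z_{i_0}$. It is \emph{$\eta$-near} at $x$ if $w^-$ is admissible at $x$ and $y_w(x)\in F^\eta$. It is \emph{$h$-active} if it is $h\|B^{-k}\|$-near. We write $N_k(x,h)$ for the number of marks of length $k$ which are $h$-active at $x$.
\end{defi}
If $w$ separates $x$ and $x+v$ and $|v|\le h$, then some mark $(w,F)$ is $h$-active at $x$. Since $L$ preserves integrals, we have for $h\le d$
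\begin{equation}\label{first}
\int_{\T^d}N_k(x,h)\,dx=J^k\sum_Fm\big(F^{h\|B^{-k}\|}\big)\le Ca_kh .
\end{equation}
The next lemma takes the place of Parry's formula.
\begin{lem}\label{incr}
Let $f$ be an invariant density and $|v|\le d$. For almost every $x$,
$$f(x+v)-f(x)=\sum_{w\text{ separates }x,\,x+v}J^{-|w|}\epsilon_w .$$
\end{lem}
\begin{proof}
The series converges absolutely in $L^1$ by (\ref{first}). Let $R_k(x)$ be the sum of $J^{-k}[f(y_w(x+v))-f(y_w(x))]$ over the words of length $k$ admissible at both points. Then $R_0(x)=f(x+v)-f(x)$. As $f=Lf$, the difference $R_{k-1}-R_k$ is the part of the series with $|w|=k$. Finally $|R_k|\le L^k|f(\cdot+B^{-k}v)-f|$, which tends to $0$ in $L^1$.
\end{proof}

\subsection{Proof of Theorem~\ref{upper}}
By Lemma~\ref{incr} and Fubini's theorem,
$$\osc(x,h)\le2\|f\|_\infty\sum_kJ^{-k}N_k(x,h)$$
for almost every $x$. Discard the points where $N_k>0$ for some $k\le j$, and apply Markov's inequality to the other terms. By (\ref{first}) and (\ref{ak}), for $j\ge0$,
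\begin{equation}\label{omega}
m(\Omega(J^{-j},h))\le Ch\sum_{k\le j}a_k+ChJ^j\sum_{k>j}J^{-k}a_k\le C_0a_jh .
\end{equation}
This is (a).

A ball of radius $h$ centred in $\Omega(u,h)$ lies in $\Omega(u,2h)$. So, for $s>0$ and small $h$, the set $\Omega(h^s,h)$ is covered by $Ch^{1-d}\Lambda(h^s)$ balls of radius $2h$. Since $\{H<s\}\subset\limsup_j\Omega(2^{-js},2^{-j})$, we get $\dim_H\{H<s\}\le d-1+bs$, and (b) follows.

For (c), let $\|\psi\|_*=\|\psi\|_\infty+\bigvee\psi$, where $\bigvee$ is the total variation. Mollifying $\psi$ at scale $\sigma<1$ changes it by at most $C\sigma\|\psi\|_*$ in $L^1$, and gives a Lipschitz norm at most $C\|\psi\|_*/\sigma$. Hence Proposition~\ref{known} yields, with another $\theta<1$,
\begin{equation}\label{mix}
|\Cov_\mu(\psi,\varphi\circ T^k)|\le C\theta^k\|\psi\|_*\|\varphi\|_\infty .
\end{equation}
For $\xi=K((x-\cdot)/h)$ we obtain $|\Cov_\mu(\xi,\xi\circ T^k)|\le C\min(h^d,\theta^k)$. Thus, for small $h_n$,
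\begin{equation}\label{var}
\operatorname{Var}\widehat f_n(x)\le\frac{C\log(1/h_n)}{nh_n^d}.
\end{equation}
The bias $K_{h_n}*f(x)-f(x)$ is at most $C\osc(x,Ch_n)$ in modulus. By (b), for almost every $x$ it is $O(h_n^s)$ for all $s<1/b$. Since $h_n^{1/b}=(nh_n^d)^{-1/2}=n^{-a_*}$, this proves (c). \qed

\subsection{Counting words and transversality}
From now on Assumption~\ref{strong} holds. Fix $r_0\in(0,1]$ so small that $\diam(BZ_i^{r_0})<\frac12$, that no point lies in more than $\kappa$ of the sets $Z_i^{2r_0}+p$, and that distinct parallel facets of a cell are more than $r_0$ apart. A word of length $k$ is \emph{$r$-admissible} at $x$ if it is empty, or if $y_0\in Z_{i_0}^{r_0}$ and $y_j\in Z_{i_j}^r$ for $1\le j<k$. A \emph{slab} is the closed region between two parallel hyperplanes. In this subsection constants depend only on $B$ and the cells.

\begin{lem}\label{count}
Let $0\le r\le r_0$ and $kr\le1$, and let $S$ be a slab of width $\sigma\ge0$. For every $t$, at most $CJ^k(\sigma+r+2^{-k})$ words $w$ of length $k$ are $r$-admissible at some $x\in[0,1]^d$ with $y_w(x)\in S$.
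\end{lem}
\begin{proof}
For a compact convex set $P$ put $W(P)=m(P^{r_0})$. This is at least $C^{-1}$ if $P\ne\emptyset$. By Steiner's formula, $m(P^s)$ is a polynomial in $s$ with nonnegative coefficients. Hence
$$W(BP)\le Jm(P^{\rho r_0})\le J\big(m(P)+\rho W(P)\big).$$
We define labelled convex sets by generations. Generation $0$ consists of the sets $S\cap Z_i^{r_0}$, with label $i$. The children of a set $P$ with label $i$ are the sets $(B(P+t_i)-p)\cap Z_{i'}^r$, with label $i'$, for all $p$ and $i'$. By the choice of $r_0$, the sum of $W$ over these children is at most $\kappa W(BP)$. The translates of the cells tile $\R^d$ and $m(Z_{i'}^r\setminus Z_{i'})\le Cr$, so the sum of their volumes is at most $Jm(P)+CrW(P)$.

Let $J^kV_k$ and $J^kW_k$ be the sums of $m$ and of $W$ over generation $k$. As $\kappa\rho\le\frac12$,
$$W_{k+1}\le\kappa V_k+\tfrac12W_k,\qquad V_{k+1}\le V_k+C_1rW_k .$$
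The quantity $V_k+2C_1rW_k$ is at most $C(\sigma+r)$ for $k=0$, and it is multiplied by at most $1+2C_1\kappa r$ at each step. For $kr\le1$ we deduce $V_k\le C(\sigma+r)$, and then $W_k\le C(\sigma+r+2^{-k})$.

A word as in the statement, with $k\ge1$, gives a nonempty set of generation $k-1$. The genealogy of this set determines the word except for $p_{k-1}$, which can take only boundedly many values. There are at most $CJ^{k-1}W_{k-1}$ such sets.
\end{proof}

\begin{prop}\label{pairs}
Let $k\ge l\ge1$ and $0<\eta\le\eta'\le r_0/2$. Let $N(x,t)$ be the number of pairs of distinct marks $(w,F)$, $(w',F')$, of lengths $k$ and $l$, which are respectively $\eta$-near and $\eta'$-near at $x$ for the map $T_t$. For every unit cube $U\subset(\R^d)^I$,
$$\int_U\int_{[0,1]^d}N(x,t)\,dx\,dt\le C(1+k2^{-l})J^{k+l}\eta\eta' .$$
\end{prop}
\begin{proof}
We treat $t_*=-x$ as one more parameter, and we end the sequence of indices of a word of length $k$ with $i_k=*$. Then $y_j=-\sum_{s=j}^kB^{j-s}t_{i_s}+\text{const}$. So for every linear form $\ell$ of norm one,
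\begin{equation}\label{grad}
\big|d(\ell y_j)+\ell\,dt_{i_j}\big|\le\frac\rho{1-\rho}\le\frac\omega7 .
\end{equation}
Put $r=r_0/(2k)$. Cut $[0,1]^d\times U$ into equal cubes of side $\asymp r$, on each of which every $y_j$ of every word varies by at most $r$. Fix such a cube $Q$. If a mark is $\eta'$-near somewhere in $Q$, then its word and all suffixes of that word are $r$-admissible at the centre of $Q$.

Write $\pi(\sigma)=\min(1,\sigma/r)$. We use two elementary facts. First, let $\phi,\psi$ be affine functions with differentials of norm at most $2$ and $|d\phi\wedge d\psi|\ge\omega/3$. Then $\{|\phi|\le\sigma,|\psi|\le\sigma'\}$ occupies a proportion at most $C\pi(\sigma)\pi(\sigma')$ of $Q$. Second,
\begin{equation}\label{pi}
(\sigma+r+2^{-s})\,\pi(\sigma)\le C\sigma(1+k2^{-s}).
\end{equation}

By Lemma~\ref{count}, at most $CJ^k(\eta+r+2^{-k})$ marks $(w,F)$ of length $k$ are $\eta$-near somewhere in $Q$. Fix one of them. For each $(w',F')$, consider the proportion of $Q$ on which the pair is counted in $N$. By (\ref{pi}), it suffices to bound the sum of these proportions by
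\begin{equation}\label{goal}
C\pi(\eta)(1+k2^{-l})J^l\eta'.
\end{equation}
Let $\phi$ and $\phi'$ be the signed distances from $y_w$ and $y_{w'}$ to the hyperplanes of $F$ and $F'$. Primes will refer to $w'$.

\emph{Case 1: $i_0\ne i_0'$, or $F$ and $F'$ are not parallel.} The main terms of $d\phi$ and $d\phi'$ in (\ref{grad}) have norm one, and their exterior product has norm at least $\omega$. So $|d\phi\wedge d\phi'|\ge\omega(1-\frac27-\frac1{49})$. Each proportion is at most $C\pi(\eta)\pi(\eta')$, and at most $CJ^l(\eta'+r+2^{-l})$ marks $(w',F')$ occur. With (\ref{pi}), this gives the bound (\ref{goal}).

\emph{Case 2: $i_0=i_0'$, and $F$ and $F'$ are parallel.} We measure both signed distances with the same unit form $\ell$. At a point where the pair is counted,
$$p_s-p_s'=B(y_s-y_s')-(y_{s+1}-y_{s+1}').$$
Suppose that $i_s=i_s'$. Then the right side is bounded, and it has norm less than $1$ if also $i_{s+1}=i_{s+1}'$. If the two sequences of indices were equal, we would thus have $w=w'$ and $F\ne F'$, which the choice of $r_0$ excludes. So they first differ at some $j$ with $1\le j\le l$. The same identity shows that, given $j$, the prefix of length $j$ of $w'$ takes at most $C$ values.

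Fix $j$, this prefix and $F'$. The contributions of the first $j$ translations cancel in $\phi-\phi'$, so
$$\psi:=\frac{\phi-\phi'}{|\ell B^{-j}|}=\tilde\ell(y_j-y_j')+\text{const},\qquad\tilde\ell=\frac{\ell B^{-j}}{|\ell B^{-j}|}.$$
The constant does not depend on the rest of $w'$. Where the pair is counted, $|\psi|\le\eta_j:=2\eta'(\rho J)^j$, because $|\ell B^{-j}|\ge\|B\|^{-j}$. The main terms of $d\phi$ and $d\psi$ are $-\ell\,dt_{i_0}$ and $-\tilde\ell(dt_{i_j}-dt_{i_j'})$. Their norms are $1$ and $\sqrt2$, and their scalar product is at most $1$ in modulus. By (\ref{grad}),
$$|d\phi\wedge d\psi|\ge1-\tfrac{\sqrt2}7-\tfrac27-\tfrac2{49}>\tfrac13 .$$
So each proportion is at most $C\pi(\eta)\pi(\eta_j)$.

At the centre of $Q$, the point $y_j'$ lies in a fixed slab of width $2\eta_j+4r$. By Lemma~\ref{count} there are at most $CJ^{l-j}(\eta_j+r+2^{j-l})$ choices for the rest of $w'$. By (\ref{pi}), Case 2 contributes at most
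$$C\pi(\eta)\sum_{j=1}^lJ^{l-j}\eta_j(1+k2^{j-l})\le C\pi(\eta)J^l\eta'\sum_{j\ge1}\rho^j(1+k2^{j-l}).$$
Since $\rho\le\frac18$, this is bounded by (\ref{goal}).
\end{proof}

\subsection{Isolated jumps}
Call a linear form $\ell$ \emph{principal} if $|\ell B^{-k}|\asymp\|B^{-k}\|$. By the Jordan form, any other form satisfies $|\ell B^{-k}|=o(\|B^{-k}\|)$. The nonprincipal forms therefore make up a proper subspace, stable under $\ell\mapsto\ell B^{-1}$. Their common kernel $V$ is nonzero and $B^{-1}V=V$. A facet $F$ of a cell $Z$ is principal if its outer unit normal $\ell$, identified with a form, is principal. For a closed $(d-1)$-dimensional disc $D$ in the relative interior of $F$, of area $|D|$, define the collar
$$A(\eta)=\{y-s\ell:\ y\in D,\ 0<s<\eta\}.$$

\begin{lem}\label{collar}
For every $t$ and every invariant density $f$, there are a principal facet $F$, a disc $D$ and $\delta>0$ such that $f\ge\delta$ almost everywhere on $A(\delta)$.
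\end{lem}
\begin{proof}
Given $j$, consider the finitely many marks $(w,F)$ of length at most $j$ whose word is admissible somewhere in $[0,1]^d$. The hyperplanes $\{x:y_w(x)\in\operatorname{aff}F\}$ cut the cube into open chambers. No word of length at most $j$ separates two points $x,x'$ of one chamber. By convexity, a word of length $k$ which separates them is admissible at some $x''\in[x,x']$ with $y_w(x'')\in\partial Z_{i_0}$. By Lemma~\ref{count} with $r=\sigma=0$, there are at most $CJ^k2^{-k}$ such words. By Lemma~\ref{incr}, the oscillation of $f$ on each chamber is at most $C2^{-j}$.

Suppose first that $\int_{Z\cap F^\eta}f$ is not $o(\eta)$, for some principal facet $F$ of a cell $Z$. Then, for some $\delta>0$, the measure of $Z\cap F^\eta\cap\{f>2\delta\}$ is not $o(\eta)$. Take $j$ with $C2^{-j}<\delta$. The last property persists after intersecting with one of the chambers, say $P$. Then $f\ge\delta$ on $P$, and the polytope $\overline{P\cap Z}$ has a facet contained in $F$. We choose $D$ inside this facet and decrease $\delta$.

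Suppose now that all these integrals are $o(\eta)$. A segment with direction in $V$ can leave a cell only through a principal facet. For $v\in V$, Lemma~\ref{incr} therefore gives
$$\|f(\cdot+v)-f\|_1\le2\sum_{k\ge1}\ \sum_{(Z,F),\ F\text{ principal}}\int_{Z\cap F^{\rho^k|v|}}f=o(|v|).$$
By subadditivity, $f$ is invariant under translations by $V$. It is bounded below by a positive constant on some open ball $O$ inside a cell, hence on $O+V$. This open set meets a principal facet of the cell, and the conclusion holds again.
\end{proof}

We may shrink $D$ so that it belongs to a countable family fixed in advance. It is thus enough to discard a null set of parameters for each pair $(F,D)$ and each cube $U$ of a tiling of $(\R^d)^I$. Fix these data. Below, $k$ is large and $0<c\le1$. Let $e_k$ be the unit vector with $\ell B^{-k}e_k=|\ell B^{-k}|$, and put
$$v_{k,c}=\frac{cJ^{-k}}{|\ell B^{-k}|}\,e_k,\qquad h_{k,c}=2|v_{k,c}|\asymp\frac c{a_k},\qquad g_{k,c}=\frac{L^k\Id_{A(cJ^{-k})}}{m(A(cJ^{-k}))}=\frac{n_{k,c}}{c|D|}.$$
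Here $n_{k,c}(x)$ is the number of words $w$ of length $k$, admissible at $x$, with $y_w(x)\in A(cJ^{-k})$. For each of them the mark $(w,F)$ is $h_{k,c}$-active. The function $g_{k,c}$ is a probability density, and $L^jg_{k,c}=g_{k+j,cJ^j}$ when $cJ^j\le1$. The influence of the other marks is measured by
$$\Theta_{k,c}(x)=\sum_{l\ge1}\min(1,J^{k-l})N_l(x,h_{k,c}),\qquad\Delta_{k,c}(t)=\int g_{k,c}\,(\Theta_{k,c}-1)\,dm\ge0 .$$
Note that $1+k2^{-l}\le2+k-l$ for $k\ge l$. Proposition~\ref{pairs} and (\ref{ak}) give
\begin{equation}\label{defect}
\int_U\Delta_{k,c}\,dt\le\frac Cc\sum_{l\ge1}\min(1,J^{k-l})(2+|k-l|)\,a_ka_lh_{k,c}^2\le Cc .
\end{equation}

For integers $q\ge1$ and large $k_0\ge q$, put
$$G_{k_0,q}=\frac1q\sum_{k=k_0}^{k_0+q-1}g_{k,1/q},\qquad
Y_{k_0,q}=\|G_{k_0,q}\|_2^2+\sum_{j\ge0:\,J^j\le q}(2J)^{-j}\sum_{k=k_0}^{k_0+q-1}\Delta_{k+j,J^j/q}.$$
The function $|D|G_{k_0,q}=\sum_kn_{k,1/q}$ counts words. In its square, the pairs of equal words have integral $|D|$. For pairs of distinct words we apply Proposition~\ref{pairs} with $\eta=J^{-k}/q$ and $\eta'=J^{-l}/q$: each of the $q^2$ pairs of lengths contributes at most $Cq^{-2}$. With (\ref{defect}) we obtain $\int_UY_{k_0,q}\,dt\le C$.

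Summing (\ref{defect}) on the one hand, and using Fatou's lemma twice on the other, we find that almost every $t$ satisfies
\begin{equation}\label{typical}
\lim_{k\to\infty}\ \sup_{i\in\Z_{\ge0}}\Delta_{k,2^{-i}k^{-2}}=0,\qquad\liminf_{q\to\infty}\ \liminf_{k_0\to\infty}Y_{k_0,q}<\infty .
\end{equation}
We let $\mathcal T$ be the set of $t$ for which (\ref{typical}) holds for all our pairs $(F,D)$.

\medskip
For the rest of the section, $t\in\mathcal T$, $\mu=f\,m$ is an ergodic acip, and $F,D,\delta$ come from Lemma~\ref{collar}. Put $\tau=\delta/(8\|f\|_\infty)<1$ and
$$\Gamma_{k,c}=\{n_{k,c}>0,\ \Theta_{k,c}\le1+\tau\}.$$
On this set $n_{k,c}=1$. Hence
\begin{equation}\label{gamma}
g_{k,c}=\frac1{c|D|}\ \text{ on }\Gamma_{k,c},\qquad\int_{\T^d\setminus\Gamma_{k,c}}g_{k,c}\le\frac{\Delta_{k,c}}\tau .
\end{equation}
We write $\partial_v^2g(x)=g(x+v)-2g(x)+g(x-v)$ and $\mathcal J_k=\{x:\osc(x,0^+)\ge\frac34\delta J^{-k}\}$. The set $\mathcal J_k$ is closed.

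\begin{lem}\label{jump}
For $k$ large and almost every $x\in\Gamma_{k,c}$:
\begin{enumerate}[\rm(i)]
\item $|\partial^2_{v}f(x)|\ge\frac34\delta J^{-k}$, where $v=v_{k,c}$;
\item there is a hyperplane $\Pi$ orthogonal to $e_k$, at distance less than $h_{k,c}/2$ from $x$, such that $\Pi\cap\BB(x,h_{k,c})\subset\mathcal J_k$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $w$ be the word counted by $n_{k,c}(x)$, and let $|v'|\le h_{k,c}$. The only $h_{k,c}$-active mark of length at most $k$ is $(w,F)$. So no proper suffix of $w$ separates $x$ and $x+v'$, and $w^-$ is admissible at $x+v'$. The other separating words $w'$ are longer than $w$ and satisfy $\sum J^{-|w'|}\le\tau J^{-k}$. By Lemma~\ref{incr}, for each $v'$ and almost every $x\in\Gamma_{k,c}$,
$$\Big|f(x+v')-f(x)+J^{-k}f(y_w(x))\,\Id_{\{y_w(x+v')\notin Z\}}\Big|\le\tfrac18\delta J^{-k},$$
and $f(y_w(x))\ge\delta$. Near $D$ the cell $Z$ is a half-space. So the indicator is that of one side of $\Pi=\{x':y_w(x')\in\operatorname{aff}F\}$. It equals $1$ for $v'=v_{k,c}$ and $0$ for $v'=-v_{k,c}$, which gives (i). Fubini's theorem in $(x,v')$ gives (ii).
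\end{proof}
We remove the exceptional null set from $\Gamma_{k,c}$. The next result shows that a set of positive measure meets both sides of many isolated jumps.

\begin{prop}\label{spread}
Let $\mu(E)>0$. There is $\eps>0$ with the following property. For every $c_0\in(0,1]$ there are an integer $q_0$ and infinitely many $k_0$ such that, whenever $m(E')\le\eps$,
$$m\{x\in\Gamma_{k,c}\setminus E':\ x-v_{k,c},\ x,\ x+v_{k,c}\in E\}\ge\eps c$$
for some $k\in[k_0,k_0+q_0]$ and some $c\le c_0$ of the form $J^j/q$, with $j,q$ integers.
\end{prop}
\begin{proof}
By (\ref{typical}) there is $Y$ such that, for infinitely many $q$, we have $Y_{k_0,q}\le Y$ for infinitely many $k_0$. We only use such pairs $(q,k_0)$. By the ergodic theorem, choose $M$ so that
$$\Big\|\frac1M\sum_{j<M}\Id_E\circ T^j-\mu(E)\Big\|_{L^2(\{f>0\},m)}\le\frac{\mu(E)}{5\sqrt Y}.$$
Let $\overline G=M^{-1}\sum_{j<M}L^jG_{k_0,q}$. For $q\ge J^M$ it is the mean of the $qM$ densities $g_{k+j,J^j/q}$, with $k_0\le k<k_0+q$ and $0\le j<M$. Since $\Id_{A(\delta)}\le f/\delta$, the density $G_{k_0,q}$ is carried by $\{f>0\}$. The Cauchy--Schwarz inequality then gives $\int_E\overline G\ge\frac45\mu(E)$. From this mass we remove three parts, each at most $\mu(E)/5$.

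First, $L$ is bounded on $L^2$, so $\|\overline G\|_2\le C^M\sqrt Y$. Thus $\int_{E'}\overline G\le\mu(E)/5$ if $\eps$ is small in terms of $M$, $Y$ and $\mu(E)$. We also require $\eps\le|D|\mu(E)/5$.

Second, by (\ref{gamma}), the mean mass of our densities outside their sets $\Gamma$ is at most $(2J)^MY/(\tau q)$. We fix $q$ so large that this is at most $\mu(E)/5$ and that $J^M/q\le c_0$. We put $q_0=q+M$.

Third, each density is at most $q/|D|$ on its set $\Gamma$. Its mass on the points of $\Gamma\cap E$ with $x+v\notin E$ or $x-v\notin E$ is thus at most $2q\,m(E\triangle(E+v))/|D|$. As $k_0\to\infty$ all the vectors $v$ tend to $0$, so this is eventually at most $\mu(E)/5$.

Hence one of the densities $g_{k,c}$ gives mass at least $\mu(E)/5$ to the set in the statement. By (\ref{gamma}), this set has measure at least $c|D|\mu(E)/5$.
\end{proof}

\subsection{Proof of Theorem~\ref{lower}}
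(a) Let $k$ be the largest integer with $\frac34\delta J^{-k}>u$. Then $k\asymp\log(1/u)$ and $a_k\asymp\Lambda(u)$. Let $c$ be the largest number $2^{-i}k^{-2}$, $i\ge0$, with $h_{k,c}\le h$. Then $c\ge C^{-1}\min(a_kh,k^{-2})$. By Lemma~\ref{jump}, $\Gamma_{k,c}\subset\Omega(u,h)$. By (\ref{typical}) and (\ref{gamma}), $m(\Gamma_{k,c})\ge c|D|/2$ when $u$ is small.

(b) Let $\Gamma_k$ be the union of the sets $\Gamma_{k,c}$ over all $c=J^j/q\le1$. By Proposition~\ref{spread}, the complement of $\bigcup_{k\ge k_1}\Gamma_k$ is $\mu$-null for every $k_1$. So $\mu$-almost every $x$ lies in infinitely many $\Gamma_k$. For these $k$ we have $\osc(x,CJ^{-bk})\ge\frac34\delta J^{-k}$, whence $H(x)\le1/b$. Theorem~\ref{upper} gives the reverse inequality.

(c) The upper bound is in Theorem~\ref{upper}. The case $s=1/b$ follows from (b), and the case $s=0$ from Lemma~\ref{jump}(ii). Let $0<s<1/b$.

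If $x$ lies in infinitely many $\Gamma_k$, the unit vectors $e$ such that $e\cdot e_k\to0$ along these $k$ lie in a hyperplane. By Fubini's theorem we can fix $e$ so that, for $\mu$-almost every $x$, we have $\limsup|e\cdot e_k|>0$ along these $k$. Choose $C_2$ with $2h_{k,1}\le C_2J^{-bk}$, and let
$$P_k=\mathcal J_k+[-C_2J^{-bk},C_2J^{-bk}]\,e .$$
For $x\in\Gamma_{k,c}$, Lemma~\ref{jump}(ii) shows that $P_k$ fills a proportion at least $C^{-1}|e\cdot e_k|$ of $\BB(x,h_{k,c})$. By the Lebesgue density theorem, the complement of $\bigcup_{k\ge k_1}P_k$ is $\mu$-null for every $k_1$. Thus $\limsup P_k$ has full Lebesgue measure in a ball $O$ on which $f>0$.

We now use the mass transference principle \cite{BV}, in the following form. Let $0<\sigma<1$, and let $I_i$ be intervals with radii $r_i\to0$. If the concentric intervals of radii $r_i^\sigma$ cover almost every point of some interval infinitely often, then $\mathcal H^\sigma(\limsup I_i)=\infty$.

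We apply it on almost every line parallel to $e$ which meets $O$, with $\sigma=bs$. For each $k$, the centres form a finite $J^{-bk}$-net of the points of $\mathcal J_k$ on the line near $O$, and the radii are $((C_2+1)J^{-bk})^{1/\sigma}=CJ^{-k/s}$. A point lying in infinitely many of these intervals has $H\le s$. So $\{H\le s\}$ has infinite $\mathcal H^{bs}$ measure on almost all these lines. The integral of these measures over the lines is at most $C\mathcal H^{d-1+bs}(\{H\le s\})$, by \cite[Theorem 7.7]{Ma}. The latter is therefore infinite. By Theorem~\ref{upper}(b), $\{H<s\}$ is a countable union of sets of dimension less than $d-1+bs$. Hence $\mathcal H^{d-1+bs}(\{H=s\})=\infty$. \qed

\subsection{Proof of Theorem~\ref{stat}}
Now $\mu$ is mixing. We first rule out small bandwidths.

\begin{lem}\label{fluct}
Let $x$ be a continuity point of $f$ with $f(x)>0$. Assume that $x$ is not periodic and that its orbit avoids the boundaries of the cells. Let $c_1,\beta>0$. There is $C$ such that, for all large $n$ with $nh_n^d\ge c_1$ and $h_n\le n^{-\beta}$,
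$$\P\big(|\widehat f_n(x)-f(x)|\ge C^{-1}(nh_n^d)^{-1/2}\big)\ge C^{-1}.$$
\end{lem}
\begin{proof}
Write $h=h_n$, $\xi=K((x-\cdot)/h)$, $\psi=\xi-\mu(\xi)$, $\psi_i=\psi\circ T^i$, $S_n=\sum_{i<n}\psi_i$ and $\gamma_k=\E(\psi_0\psi_k)$. The support of $\xi$ lies in a ball $O=\BB(x,Ch)$. Lemma~\ref{count} with $r=0$ gives
\begin{equation}\label{return}
\|L^k\Id_O\|_\infty\le C(h+2^{-k}).
\end{equation}
Hence $|\gamma_k|\le C\min(h^d(h+2^{-k}),\theta^k)$. For each fixed $k\ge1$, the set $O\cap T^{-k}O$ is empty for small $h$, and then $\gamma_k=O(h^{2d})$. It follows that $\sum_{k\ge1}|\gamma_k|=o(h^d)$. As $\gamma_0\sim h^df(x)\int K^2$, we get $\E S_n^2\asymp nh^d$.

Next,
$$\E S_n^4\le24\,n\sum_{0\le i,j,k<n}|\E(\psi_0\psi_i\psi_{i+j}\psi_{i+j+k})| .$$
The norm $\|\cdot\|_*$ is submultiplicative, $\|\psi\|_*\le C$, and $\|g\circ T\|_*\le C\|g\|_*$ for all $g$. By (\ref{mix}) we can choose successively three multiples $l_1,l_2,l_3$ of $\log n$ such that the expectation in the sum is:
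\begin{itemize}
\item $O(n^{-4})$ if $i>l_1$;
\item $\gamma_i\gamma_k+O(n^{-4})$ if $i\le l_1$ and $j>l_2$;
\item $O(n^{-4})$ if $i\le l_1$, $j\le l_2$ and $k>l_3$.
\end{itemize}
For the $O(\log^3n)$ remaining triples we use $|\psi|\le C(\Id_O+h^d)$ and (\ref{return}). They bound the expectation by
$$Ch^{2d}+Ch^d(h+2^{-i})(h+2^{-j})(h+2^{-k}),$$
and the sum of these bounds is $O(h^d)$. Altogether $\E S_n^4\le C(1+nh^d+(nh^d)^2)\le C(\E S_n^2)^2$.

The variable $S=nh^d(\widehat f_n(x)-f(x))$ is $S_n$ plus a constant. So $\E S^2\ge\E S_n^2$ and $\E S^4\le C(\E S^2)^2$. The Paley--Zygmund inequality for $S^2$ concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{stat}]
We may assume $a_*<a<\frac12$. Put $\beta=(1-2a)/d$; the inequality $a>a_*$ means that $\beta/b<a$. Suppose that $n^a(\widehat f_n(x)-f(x))$ is bounded in probability for all $x$ in a set $E_0$ with $\mu(E_0)>0$.

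\emph{Step 1: the bandwidth is large.} Choose $x\in E_0$ as in Lemma~\ref{fluct}; $\mu$-almost every point qualifies. If $nh_n^d\le c_1$ with $c_1$ small, then $\widehat f_n(x)=0$ with probability at least $\frac12$. As $f(x)>0$, this happens for only finitely many $n$. Lemma~\ref{fluct} then excludes $nh_n^d=o(n^{2a})$ along a subsequence. Therefore $h_n\ge C^{-1}n^{-\beta}$.

\emph{Step 2: the bias is small.} Let $f_n=K_{h_n}*f=\E\widehat f_n$. By (\ref{var}) and Step 1, $\widehat f_n(x)-f_n(x)=O_\P(n^{-a}\sqrt{\log n})$. So $f_n(x)-f(x)=O(n^{-a}\sqrt{\log n})$ for each $x\in E_0$. Fix $\beta/b<a'<a''<a$. There is $E\subset E_0$ with $\mu(E)>0$ such that, for all large $n$,
\begin{equation}\label{bias}
|f_n-f|\le n^{-a''}\quad\text{on }E .
\end{equation}
Let $\eps$ be given by Proposition~\ref{spread} for this set.

\emph{Step 3: second differences of $f_n$.} For large $k_0$, put $n=\lceil J^{k_0/a'}\rceil$ and $h=h_n$. By Step 1, $1/h\le CJ^{k_0\beta/a'}=o(a_{k_0})$. Let $K$ be supported in $\BB(0,R)$, and let $j$ be the largest integer with $C_0a_j(R+2)h\le\eps$. Then $0\le j\le k_0$ and $1/h\le Ca_j$. Constants may now depend on $\eps$, but not on $k_0$, $k$ or $c$. By (\ref{omega}), the set
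$$E'=\Omega(J^{-j},(R+2)h)$$
has measure at most $\eps$.

Let $k\ge k_0$, $c\le1$ and $v=v_{k,c}$. Then $|v|\le h/2$, and
$$\partial_v^2f_n(x)=\int\big(K_h(x-y)-K_h(x-y-v)\big)\big(f(y+v)-f(y)\big)\,dy .$$
If $x\notin E'$, the second factor is at most $\min(J^{-j},\osc(y,2|v|))$ in modulus wherever the first is nonzero. By (\ref{omega}) and (\ref{ak}),
$$\int_{\T^d}\min\big(J^{-j},\osc(y,2|v|)\big)\,dy\le C\sum_{l\ge j}J^{-l}a_{l+1}|v|\le CJ^{-j}a_j|v| .$$
Since $K$ has bounded variation, $\|K_h-K_h(\cdot-v)\|_1\le C|v|/h\le Ca_j|v|$. Using $|v|\asymp c/a_k$ and (\ref{ak}) again,
$$\int_{\T^d\setminus E'}|\partial_v^2f_n|\,dm\le CJ^{-j}a_j^2|v|^2\le Cc^2J^{-k}.$$
Hence
\begin{equation}\label{smooth}
m\{x\notin E':|\partial_v^2f_n(x)|\ge\tfrac14\delta J^{-k}\}\le C_3c^2 .
\end{equation}

\emph{Step 4: conclusion.} Apply Proposition~\ref{spread} with $c_0<\min(1,\eps/C_3)$. For infinitely many $k_0$ it provides $k\in[k_0,k_0+q_0]$, $c\le c_0$ and a set of measure at least $\eps c>C_3c^2$. By (\ref{smooth}) and Lemma~\ref{jump}(i), this set contains a point $x$ with
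$$x-v,\ x,\ x+v\in E,\qquad|\partial_v^2(f-f_n)(x)|\ge\tfrac12\delta J^{-k}.$$
With (\ref{bias}) we get $\frac12\delta J^{-k_0-q_0}\le4n^{-a''}\le4J^{-k_0a''/a'}$. This is false for large $k_0$.
\end{proof}

\section{Examples}

\subsection{Multidimensional $\beta$-transformations}
Every map $x\mapsto Bx+x_0$ mod $\Z^d$ of $[0,1)^d$, with $d\ge2$ and $\|B^{-1}\|<1$, satisfies Assumption~\ref{maps}: take a fine grid and all $t_i$ equal. By Theorem~\ref{upper}, $m(\Omega(u,h))\le Ch^{\gamma}$ for $u\ge h$ and any $\gamma<1-b$, and the set $\{H\le1\}$ is null. So the invariant densities are $1$-regular in the sense of \cite{MD}, as expected in \cite[Section 3.3]{MD}. The same holds for all the maps $T_t$.

The matrix used in the simulations of that section has rows $(2.5,\,3.4)$ and $(4.6,\,3.2)$. It has $\rho\approx0.91$, $J=7.64$ and $\lambda\approx1.120$. So Theorem~\ref{upper} applies with $b\approx0.944$ and $a_*\approx0.257$.

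\subsection{An open set of maps in the good class}
Let $\rho\le2^{-d-1}$, and take the cubic grid of mesh $1/q$ with $q>2\sqrt d\,\|B\|$. Assumptions~\ref{maps} and~\ref{strong} hold. Consider the nonempty open set of parameters $t$ for which $T_t$ moves the centre of every cell by less than $\sqrt d/(2q)$.

The image of a cell contains a ball of radius $2^d/q\ge2\sqrt d/q$ about the image of its centre. It therefore contains the cell and all its neighbours. A cube of side $s\le1/q$ parallel to the axes contains a cube of side $s/2$ lying in one cell, so its image contains a cube of side $2s$. It follows that every ball is eventually mapped onto the torus, up to a null set.

An invariant density of a power of $T$ is quasi-H\"older, hence bounded below by a positive constant on a ball, hence on the torus. So each power of $T$ has a unique acip, the same for all powers. By quasi-compactness this measure $\mu$ is mixing. As $\inf f>0$, Proposition~\ref{known} holds with $\|\varphi\|_{L^1(\mu)}$. Thus $T$ belongs to the good class of \cite{MD}, with H\"older test functions and a regular density.

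For almost every $t$ in this open set, Theorems~\ref{lower} and~\ref{stat} apply at Lebesgue almost every point. If $B$ is a similarity, then $H=d/(d-1)$ almost everywhere and $a_*=1/(d+1)$. In the plane the critical rate is then $n^{-1/3}$. For diagonal matrices with one eigenvalue fixed and another tending to infinity, $a_*$ decreases to $1/(d+2)$.

\begin{rem}
Some exceptional parameters are unavoidable in the lower bounds: if $B$ has integer entries and all $t_i$ are equal, then $f=1$. We do not decide whether they hold for a given $\beta$-transformation with non-integer matrix, or without Assumption~\ref{strong}, and we do not treat the endpoint $a=a_*$. Theorem~\ref{stat} concerns kernel estimators with a deterministic global bandwidth, as in \cite{MD}. It is not a minimax bound, and it says nothing about procedures which first reconstruct the map.
\end{rem}

\end{document}
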